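# A nearly root-T measure of heteroskedasticity under fat-tailed errors, with no smoothness of the mean

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how accurately the degree of heteroskedasticity of a location–scale regression can be measured when the location cannot be estimated. The location may be any function of the covariates and of omitted variables, provided its conditional moments of every order are bounded. The errors are independent of the covariates and the location, and have an unknown distribution with power-type tails. The $d$ covariates have a density bounded above and below on a cube, and the log-scale is $\beta$-Hölder. For $\beta\ge d/4$, we estimate the quantile measure of Song and Taamouti, evaluated at a fixed smooth reference error law, at the rate $T^{-1/2+\zeta}$ for every $\zeta>0$. The threshold $d/4$ cannot be lowered even if the location is known. For every $\beta>0$, we also obtain a test of homoskedasticity that detects departures of $L_2$ size $T^{-2\beta/(4\beta+d)+\zeta}$. The tails matter. With a bounded location, the threshold for the measure is $d/2$ under Laplace errors, and no polynomial rate is attainable under normal errors.

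## 1 Introduction

Uneven dispersion in regression residuals has two competing explanations. The scale of the errors may vary with the covariates, or the mean may contain variation that the fitted model has missed, for instance because a variable was omitted; see Newey and Powell (1987). A useful measure of heteroskedasticity should respond to the first and ignore the second.

Song and Taamouti (2021) propose a measure based on a ratio of expected check losses. They aim at root-$T$ estimation and at robustness to the specification of the mean. Their procedure first removes a nonparametric estimate of the mean. It therefore relies on a mean that is a smooth function of the observed covariates.

The literature suggests that some such requirement is unavoidable. Hall and Carroll (1989), Wang et al. (2008) and Shen et al. (2020) quantify the effect of the mean on the estimation of a variance function. Kotekal and Kundu (2025) do so for testing, and Aronow and Lopatto (2026) and Dobriban et al. (2026) for a constant variance under rough designs. The rates in these papers degenerate as the smoothness of the mean tends to zero. The root-$T$ tests of Chown and Müller (2018) and Feng and Song (2026) assume a mean with smoothness above $3d/2$ and $d$, respectively. The known lower bounds, however, are worst cases over classes that include normal errors.

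This paper shows that independent fat-tailed errors change the answer. The degree of heteroskedasticity can then be measured at nearly the parametric rate with no smoothness of the mean, and with only as much smoothness of the scale as is needed when the mean is known. The error distribution may be unknown and need not have a density. The design density need not be smooth, and variables may be omitted.

The idea is to divide the response by a small power of $T$. This makes the mean small, while a fat-tailed error remains visible. Comparing extreme quantiles, as in the heteroskedastic extremes of Einmahl, de Haan and Zhou (2016), would still leave a bias much larger than $T^{-1/2}$. We construct instead a data-driven transformation of the response that cancels, to any prescribed order, both the mean and its interaction with a small error in the scale. The key step is to prove that the equations defining this transformation are well conditioned for every power-type tail.

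Several ingredients come from earlier work. Moments that are orthogonal to a nuisance parameter to high order appear in Waterman and Lindsay (1996) and Mackey, Syrgkanis and Zadik (2018), and the latter paper also finds a barrier at the normal law. Those methods start from an estimate of the nuisance, which is not available here. Bonhomme (2012) eliminates unrestricted individual effects exactly in parametric panel models. Our use of two independent undersmoothed fits follows Newey and Robins (2018) and McClean et al. (2024).

There are three contributions. The first and main one is an estimator of the measure, together with the sharp threshold $d/4$ for a nearly parametric rate (Theorems 1 and 3). The second is a test of homoskedasticity (Theorem 2). The third is to show that a rate-optimal estimator of the scale function does not by itself deliver the first result: under Laplace errors and a bounded mean such an estimator exists, yet the threshold doubles (Theorem 4).

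Section 2 sets out the model and the measures. Section 3 treats estimation, Section 4 testing, and Section 5 lower bounds and light-tailed errors. Section 6 concludes. Assumptions and proofs are in Appendices A.1 and A.2.

## 2 Framework

### 2.1 The model

We observe an i.i.d. sample $\{(X_t,Y_t)\}_{t=1}^T$ from
$$Y=\mu+\sigma(X)\varepsilon,\qquad X\in[0,1]^d, \tag{1}$$
where $\varepsilon\sim F$ is independent of $(X,\mu)$. Dependent data are covered by Corollary 1. We call the unobserved variable $\mu$ the mean, although $\varepsilon$ need not be centered or integrable. The usual regression has $\mu=m(X)$, and omitted variables $X'$ give $\mu=m(X,X')$. We write $s=\log\sigma$.

Assumptions C.1–C.4 in Appendix A.1 require a design density bounded above and below, bounded conditional moments of $\mu$ of every order, a $\beta$-Hölder function $s$ with $|s|\le L$, and a tail of $|\varepsilon|$ that decays between two powers at every scale. Every bounded measurable $m$ is allowed, and so are Gaussian omitted effects. Every regularly varying tail with a negative index is allowed, including the Student, Pareto and non-normal stable laws. We denote by $\mathcal P$ the class of models satisfying C.1–C.4 with fixed constants.

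Some separation between the tails of $\mu$ and $\varepsilon$ is needed. Let $\varepsilon'$ be an independent copy of $\varepsilon$. Then $Y=\varepsilon'+\sigma(X)\varepsilon$ is a heteroskedastic model with $\mu=\varepsilon'$, and also a homoskedastic model with $\mu=\sigma(X)\varepsilon$. If $F$ has all moments, both means satisfy C.2 for suitable constants, and heteroskedasticity is not identified.

### 2.2 The measures

A bounded convolution factor can be moved from $\varepsilon$ to $\mu$, so $F$ is not identified in (1). We therefore evaluate the measure at a reference law. Let $D$ be a fixed distribution function with a finite mean and a positive, infinitely differentiable density. Let $\varepsilon^\circ\sim D$ be independent of $X$, and let $\rho_\tau(u)=u(\tau-1\{u<0\})$. For $\tau\in(0,1)$ and a bounded weight $w\ge0$ with $\int w>0$, put
$$H^w_D(\tau)=1-\frac{E[\rho_\tau(\sigma(X)\varepsilon^\circ-\sigma(X)D^{-1}(\tau))\,w(X)]}{E[\rho_\tau(\sigma(X)\varepsilon^\circ-\xi)\,w(X)]},$$
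where $\xi$ is the $\tau$-th quantile of $\sigma(X)\varepsilon^\circ$. When $D=F$ and $\mu=m(X)$, this is the measure of Song and Taamouti (2021). With $\Lambda(q)=E\rho_\tau(\varepsilon^\circ-q)$, it can be written as
$$H^w_D(\tau)=1-\frac{\Lambda(D^{-1}(\tau))\,E[\sigma(X)w(X)]}{E[\sigma(X)\Lambda(\xi/\sigma(X))\,w(X)]},\qquad E\,D(\xi/\sigma(X))=\tau. \tag{2}$$

The measure is unchanged when $\sigma$ is multiplied by a constant. It is thus enough to estimate the integrals $E[w(X)\varphi(s(X)-\kappa)]$ for smooth functions $\varphi$ and one common constant $\kappa$. These integrals also determine $\mathrm{Var}(s(X))$ and $E[\sigma^2(X)]E[\sigma^{-2}(X)]$. The last quantity is the ratio of the OLS and GLS asymptotic variances for a constant mean, when the errors have a finite variance.

## 3 Estimation and rate of convergence

### 3.1 A transformation that removes the mean

Fix an integer $J\ge1$. Let $\mathcal H$ be the Hilbert space of functions on $\mathbb R$ with norm
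$$\|\chi\|^2=\sum_{k=0}^{J+4}\int(1+z^2)^4\chi^{(k)}(z)^2\,dz .$$
Define the linear map $\Gamma(z):\mathcal H\to\mathbb R^{2J}$ and the vector $\iota\in\mathbb R^{2J}$ by
$$\Gamma(z)\chi=\big(\chi(z),\dots,\chi^{(J-1)}(z);\ z\chi'(z),\dots,z\chi^{(J)}(z)\big),\qquad \iota=(0,\dots,0;\ 1,0,\dots,0).$$
For a trial log-scale $\bar s$ and a number $b\ge1$, let $\Gamma_{\bar s}=E\,\Gamma(e^{-\bar s(X)}Y/b)$. The equation $\Gamma_{\bar s}\chi=\iota$ involves only the distribution of the observed data.

**Proposition 1** *Suppose that C.1–C.4 hold. There are constants $c,C,b_0>0$, depending only on $J$ and $\mathcal P$, such that the following hold for all $b\ge b_0$ and all measurable $\bar s$ with $|\bar s|\le 2L+1$.*

*(a) For every $\ell\in\mathbb R^{2J}$, $\|\Gamma_{\bar s}^*\ell\|\ge c\,b^{-\alpha}|\ell|$, where $\alpha$ is the exponent in C.4.*

*(b) Let $\kappa=E[s(X)-\bar s(X)]$ and $r=s-\bar s-\kappa$. For every $\chi\in\mathcal H$,*
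$$\Big|E[\chi(e^{-\bar s(X)}Y/b)\mid X]-r(X)\Big|\le C\Big\{|\Gamma_{\bar s}\chi-\iota|+\|\chi\|\big(r(X)^2+E[r(X)^2]+b^{-J}\big)\Big\}.$$

By (a), the equation has a solution of norm $O(b^\alpha)$. By (b), the transformed response then has regression function $r$, up to a term of second order in $r$ and a term of order $b^{\alpha-J}$, whatever the mean is. The exponent in (a) does not depend on $J$. We can therefore take $b$ to be a small power of $T$ and then take $J$ large.

### 3.2 The estimator

Fix a small $\lambda>0$, and set $b=T^\lambda$ and $J=\lceil1/\lambda\rceil$. In this subsection we replace $\beta$ by $\min\{\beta,d/4\}$. Let
$$c_0=\min\{(\beta\wedge1)/(2d),\ 1/(16\alpha),\ 3/40\},$$
and let $N$ be the least integer with $2^Nc_0\ge1/2$. Split the sample into $2N+5$ folds of nearly equal size. Two operations are used repeatedly, each time on a fresh fold.

To *calibrate* at a function $\tilde s$, let $\hat\Gamma$ be the fold average of $\Gamma(e^{-\tilde s(X_t)}Y_t/b)$. Put $\tilde\chi=\hat\Gamma^*(\hat\Gamma\hat\Gamma^*)^{-1}\iota$, or $\tilde\chi=0$ if the inverse does not exist. The resulting pseudo-response is
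$$V=\tilde s(X)+\tilde\chi(e^{-\tilde s(X)}Y/b).$$
To *fit* $V$ at width $h$, partition $[0,1]^d$ into cubes of side $h$. In each cube, regress $V_t$ by least squares on the polynomials in $X_t$ of degree less than $\beta$.

The estimator is built in three steps.

(i) Partition $[0,1]^d$ into cubes $Q_1,Q_2,\dots$ with side of order $T^{-1/(2d)}$. Let $\hat q_Q(u)$ be the empirical $(1-u)$-quantile of the $|Y_t|$ in the first fold with $X_t\in Q$. With $u_0=T^{-1/8}$, put
$$S_Q=\frac1{u_0}\int_{u_0}^{2u_0}\log\hat q_Q(u)\,du,\qquad s_0=S_Q-S_{Q_1}\ \text{ on }Q .$$

(ii) For $j=1,\dots,N$, calibrate at $s_{j-1}$, and let $s_j$ be the fit of the pseudo-response at width $h\asymp T^{-1/(2\beta+d)}$. Write $\tilde s=s_N$.

(iii) Calibrate at $\tilde s$. On two separate folds, compute fits $\hat s_1,\hat s_2$ at the small width $h\asymp T^{(\lambda-1)/d}$, and put $R_i=\hat s_i-\tilde s$. For a function $k(x,y,v)$, let $\hat E k$ be the average over the last fold of
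$$k+\tfrac12(R_1+R_2)\,\partial_vk+\tfrac12R_1R_2\,\partial_v^2k,\qquad\text{evaluated at }(X_t,Y_t,\tilde s(X_t)). \tag{3}$$
Compute $\hat\chi$ by the same formula as $\tilde\chi$, now with $\hat\Gamma=\hat E\,\Gamma(e^{-v}y/b)$. Set
$$\hat I_w(\varphi)=\hat E\Big[w(x)\big\{\varphi(v)+\varphi'(v)\hat\chi(e^{-v}y/b)\big\}\Big].$$
Let $\hat\xi$ minimize $|\hat I_1(D(\xi e^{-v}))-\tau|$ over $|\xi|\le e^{2L+1}|D^{-1}(\tau)|$, and define
$$\hat H^w_D(\tau)=1-\Lambda(D^{-1}(\tau))\,\frac{\hat I_w(e^v)}{\hat I_w(e^v\Lambda(\hat\xi e^{-v}))}.$$

**Theorem 1** *Suppose that C.1–C.4 hold, and let $\gamma=\min\{1/2,\,2\beta/d\}$. For every $\zeta>0$ and all sufficiently small $\lambda>0$, there is a random variable $\kappa$ such that, for each bounded $w$,*
$$\sup_\varphi\Big|\hat I_w(\varphi)-\int w(x)\varphi(s(x)-\kappa)\,dP_X(x)\Big|=o_p(T^{-\gamma+\zeta})$$
*uniformly over $\mathcal P$. The supremum is over functions $\varphi$ whose derivatives of orders $0,\dots,5$ are bounded by one on $[-2L-1,2L+1]$. Moreover, for $D$, $\tau$ and $w$ as in Section 2.2,*
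$$\hat H^w_D(\tau)-H^w_D(\tau)=o_p(T^{-\gamma+\zeta})$$
*uniformly over $\mathcal P$. In particular, the rate is $T^{-1/2+\zeta}$ whenever $\beta\ge d/4$.*

The interval $\hat H^w_D(\tau)\pm T^{-\gamma+\zeta}$ therefore has coverage tending to one uniformly over $\mathcal P$, including at and near homoskedasticity. The mean is not estimated at any stage.

## 4 Testing

We now test the hypothesis that $s$ is constant. Here $\beta>0$ is arbitrary and is not truncated at $d/4$. Put $\varrho_T=T^{-2\beta/(4\beta+d)}$.

Compute $s_0$ as in step (i). Calibrate at $\tilde s=0$, so that $V=\tilde\chi(Y/b)$. Let $\mathbf p(x)$ be the vector of an orthonormal basis, in $L_2(dx)$, of the piecewise polynomials of degree less than $\beta$ on cubes of side $h\asymp T^{-2/(4\beta+d)}$. Let $\hat\theta_1$ and $\hat\theta_2$ be the averages of $V_t\,\mathbf p(X_t)$ over two fresh folds. Reject homoskedasticity if
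$$\max s_0-\min s_0>T^{-c_0/2}\qquad\text{or}\qquad\hat\theta_1^\top\hat\theta_2>T^{\zeta}\varrho_T^2 .$$

**Theorem 2** *Suppose that C.1–C.4 hold, let $\zeta>0$, and let $\lambda>0$ be sufficiently small. The rejection probability tends to zero uniformly over the homoskedastic models in $\mathcal P$. It tends to one uniformly over the models in $\mathcal P$ with $\mathrm{Var}(s(X))^{1/2}\ge T^\zeta\varrho_T$.*

The sequence $\varrho_T$ is the classical rate for detecting a $\beta$-smooth signal that is observed directly in noise; see Ingster and Suslina (2003). Both theorems extend to time series.

**Corollary 1** *Replace independence across $t$ in C.1 by the condition that $\{(X_t,Y_t)\}$ is strictly stationary and absolutely regular, with mixing coefficients bounded by a fixed sequence that is $O(k^{-p})$ for every $p$. Then the rates in Theorems 1 and 2 are attained by applying the procedures to every $\lceil T^\lambda\rceil$-th observation.*

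## 5 Lower bounds and light-tailed errors

In this section $w=1$, and $H$ stands for $H^1_D(\tau)$. We assume $D^{-1}(\tau)\ne0$, since otherwise $H$ is identically zero. All rates are understood uniformly over the models considered.

**Theorem 3** *Let $\beta<d/4$, let $X$ be uniform, and let $\mu=0$ be known. Let $s$ and $F$ range over C.3 and C.4, with the constant $A$ sufficiently large. Then no estimator of $H$ has error $O_p(T^{-\gamma'})$ for any $\gamma'>4\beta/(4\beta+d)$.*

Since $4\beta/(4\beta+d)<1/2$, a nearly parametric rate is attainable over such classes exactly when $\beta\ge d/4$. This holds both when the mean is known and when it is restricted only by C.2. Light tails lead to different answers, even when the mean is bounded and the error law is known.

**Theorem 4** *Suppose that C.1 and C.3 hold, that $|\mu|\le M$ for a known $M>0$, and that $F$ is known.*

*(a) Let $F$ be the standard Laplace law. If $\beta\ge d/2$, then for every $\zeta>0$ some estimator of $H$ has error $o_p(T^{-1/2+\zeta})$. If $\beta<d/2$, no estimator has error $O_p(T^{-\gamma'})$ for any $\gamma'>2\beta/(2\beta+d)$.*

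*(b) Let $F$ be the standard normal law. For every $\beta$, no estimator of $H$ has error $o_p((\log T)^{-2})$.*

*The lower bounds hold with $X$ uniform and $\mu=m(X)$.*

Part (b) is a version of the effect found by Wang et al. (2008) and is included for comparison. In part (a), the function $s$ can be estimated at the usual nonparametric rate for every $\beta$, as the proof shows. The obstacle is the interaction between mean and scale. A Laplace variable satisfies
$$E[\varepsilon g'(\varepsilon)]=E[\varepsilon g'''(\varepsilon)]+2E[g''(\varepsilon)],$$
so the equations of Section 3.1 have no solution for this law when $J\ge3$.

## 6 Conclusion

With independent power-tailed errors, the degree of heteroskedasticity can be separated from an arbitrary light-tailed mean at nearly the parametric rate. The smoothness of the scale that this requires, $d/4$, is the same as when the mean is known. With a bounded mean, the requirement is $d/2$ for Laplace errors, and no amount of smoothness suffices for normal errors.

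The results concern exponents. They lose an arbitrarily small power of $T$ and provide no limiting distribution. The constant in Proposition 1(a) comes from a compactness argument and may be very small, so no claim is made about finite samples. For $\beta<d/4$, the exponents in Theorems 1 and 3 differ, and the optimal one is left open.

## A Appendix: Assumptions and proofs

### A.1 Technical assumptions

The constants $A\ge1$, $L>0$, $\beta>0$, $0<\alpha_0\le\alpha$ and $M_1,M_2,\dots$ are fixed.

**C.1.** The observations are i.i.d. from (1), with $\varepsilon$ independent of $(X,\mu)$. The density of $X$ on $[0,1]^d$ lies between $1/A$ and $A$.

**C.2.** For every integer $p\ge1$, $E[|\mu|^p\mid X]\le M_p$ almost surely.

**C.3.** The partial derivatives of $s$ of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$. Those of the highest order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

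**C.4.** The tail $\bar F(y)=P(|\varepsilon|>y)$ satisfies $\bar F(1)\ge1/A$ and
$$A^{-1}(z/y)^{\alpha_0}\le\bar F(y)/\bar F(z)\le A(z/y)^{\alpha},\qquad 1\le y\le z.$$

By Potter's bounds, C.4 holds with suitable constants for every regularly varying tail with a negative index. It implies $A^{-2}y^{-\alpha}\le\bar F(y)\le Ay^{-\alpha_0}$ for $y\ge1$.

### A.2 Proofs

All stochastic orders are uniform over the class in question. Multiplicative constants $c$ and $C$ may depend on $J$. We write $Z_T\lesssim a_T$ if $Z_T=O_p(T^{K_0\lambda}a_T)$ for some $K_0$ that depends only on $(\alpha,\beta,d)$, and hence not on $\lambda$ or $J$. Functions computed from earlier folds are held fixed inside expectations.

Sobolev's inequality gives
$$\sup_z\,(1+|z|)^4|\chi^{(k)}(z)|\le C\|\chi\|,\qquad k\le J+3. \tag{4}$$
Call a function $k(x,y,v)$ with values in a separable Hilbert space *regular* if $k$, $\partial_vk$, $\partial_v^2k$ and the Lipschitz constant of $\partial^2_vk$ in $v$ are bounded by $C$ for $|v|\le2L+1$. By (4), $\Gamma(e^{-v}y/b)$ is regular in the Hilbert–Schmidt norm, uniformly in $b$.

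**Proof of Proposition 1:** Write
$$Z=e^{-\bar s(X)}Y=U+e^{r(X)}\varepsilon',\qquad U=e^{-\bar s(X)}\mu,\qquad\varepsilon'=e^\kappa\varepsilon .$$
The quantities $r$ and $\kappa$ and each conditional moment of $U$ are uniformly bounded. Since $P(|U|>y)\le Cy^{-\alpha-1}$, C.4 gives
$$c\bar F(y)\le P(|Z|>y)\le C\bar F(y) \tag{5}$$
for all $y$ above a fixed constant.

(a) We show that $\|\Gamma_{\bar s}^*\ell\|\ge c\bar F(b)|\ell|$ for large $b$. If this fails, there are models, trial functions $\bar s_n$, numbers $b_n\to\infty$ and unit vectors $\ell_n$ with $\|\Gamma_{\bar s_n}^*\ell_n\|=o(\bar F_n(b_n))$. Put $W_n=Z_n/b_n$. For each fixed $\chi\in C_c^\infty(\mathbb R)$ this says
$$E\big[P_n(\partial)\chi(W_n)+W_n\,Q_n(\partial)\chi(W_n)\big]=o(\bar F_n(b_n)), \tag{6}$$
where $P_n$ and $Q_n$ are the polynomials whose coefficients are the two halves of $\ell_n$. Along a subsequence, $P_n\to P$ and $Q_n\to Q$, and these are not both zero.

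Since $W_n\to0$ in probability, (6) gives $P(\partial)\chi(0)=0$ for all $\chi$. Hence $P=0$ and $Q\neq0$.

Let $\nu_n$ be the law of $W_n$ divided by $\bar F_n(b_n)$. By (5) and C.4, for each $u\in(0,1]$ and all large $n$,
$$cu^{-\alpha_0}\le\nu_n\{|z|>u\}\le Cu^{-\alpha}.$$
Along a further subsequence, $\nu_n$ converges vaguely on $\mathbb R\setminus\{0\}$ to a measure $\nu$ with
$$\nu\{u\le|z|\le1\}\ge cu^{-\alpha_0}-C. \tag{7}$$

Now take $\chi$ supported away from zero and divide (6) by $\bar F_n(b_n)$. In the limit, $\int Q(\partial)\chi(z)\,z\,\nu(dz)=0$. Thus, on each open half-line, the distribution $z\,\nu(dz)$ solves a nontrivial homogeneous linear differential equation with constant coefficients. It is therefore an exponential polynomial on each half-line, and so has a bounded density on $0<|z|\le1$. It follows that $\nu\{u\le|z|\le1\}=O(\log(1/u))$ as $u\to0$. This contradicts (7).

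(b) Let $g(z)=\chi(z/b)$, $K=\|\chi\|$ and $\eta=|\Gamma_{\bar s}\chi-\iota|$. For $0\le i<J$,
$$|Eg^{(i)}(Z)|\le\eta,\qquad|E[Zg^{(i+1)}(Z)]-1_{i=0}|\le\eta. \tag{8}$$
Define $h_0(u)=Eg(u+\varepsilon')$ and $h_1(u)=E[\varepsilon'g'(u+\varepsilon')]-1$. By (4),
$$|h_0^{(J)}(u)|+|h_1^{(J)}(u)|\le CKb^{-J}(1+|u|). \tag{9}$$

Differentiating a function of $z=u+e^v\varepsilon'$ with respect to $v$ applies the operator $(z-u)\partial_z$, and $|z-u|\le b(1+|z/b|)(1+|u|)$. Taylor's formula in $v$ and (4) therefore give, for $0\le i<J$,
$$E[g^{(i)}(Z)\mid X,\mu]=h_0^{(i)}(U)+O\big(K|r|(1+|U|)\big), \tag{10}$$
$$E[Zg^{(i+1)}(Z)\mid X,\mu]=1_{i=0}+h_1^{(i)}(U)+Uh_0^{(i+1)}(U)+O\big(K|r|(1+|U|)\big), \tag{11}$$
$$E[g^{(i)}(Z)\mid X,\mu]=h_0^{(i)}(U)+r\{1_{i=0}+h_1^{(i)}(U)\}+O\big(Kr^2(1+|U|)^2\big), \tag{12}$$
where $r=r(X)$.

For a function $f$, put $[f]=\max_{i\le J}\sup_u|f^{(i)}(u)|/(1+|u|)^{J+1-i}$. Downward induction on $i$ in the identity $f^{(i)}(u)=Ef^{(i)}(U)+E\int_U^uf^{(i+1)}$ shows that
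$$[f]\le C\Big\{\max_{i<J}|Ef^{(i)}(U)|+\sup_u\frac{|f^{(J)}(u)|}{1+|u|}\Big\}. \tag{13}$$

Let $\bar r=(Er^2)^{1/2}$ and $\Delta=\eta+K(\bar r+b^{-J})$. We apply (13) three times, each time together with (8) and (9). Taking expectations in (10) gives $[h_0]\le C\Delta$. Then (11) gives $[h_1]\le C\Delta$. Finally, (12) and $Er(X)=0$ give
$$[h_0]\le C\{\eta+\bar r\Delta+K(\bar r^2+b^{-J})\}\le C\{\eta+K(\bar r^2+b^{-J})\}.$$
Insert the last two bounds in (12) with $i=0$, and take the conditional expectation given $X$. Since $r$ is bounded and $2|r|\bar r\le r^2+\bar r^2$, the claim follows. ∎

Four lemmas prepare the proof of Theorem 1. The first collects standard facts on piecewise polynomial regression.

**Lemma 1:** Suppose that the design satisfies C.1 and that $s$ satisfies C.3. Let $|V|\le K$ and $|E[V\mid X]-s(X)+\kappa|\le\Delta$ for a constant $\kappa$. Let $\hat s$ be the fit of $V$ at width $h$, where $Th^d\ge cT^\lambda$, and let $s^\dagger$ be its conditional mean given the covariates of its fold. On an event that is determined by those covariates and has probability tending to one:

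(a) $|\hat s|\le CK$ and $\|s^\dagger-s+\kappa\|_\infty\le C(h^\beta+\Delta)$;

(b) $\|\hat s-s^\dagger\|_\infty=O_p\big(K\{\log T/(Th^d)\}^{1/2}\big)$;

(c) $\|\int f\,(\hat s-s^\dagger)\,dP_X\|=O_p(KT^{-1/2})$ for every Hilbert-valued $f$ with $\sup_x\|f(x)\|\le1$ that is independent of the fold.

**Proof of Lemma 1:** In each cube, use monomials in rescaled coordinates. The population Gram matrix has eigenvalues of order $h^d$. By Bernstein's inequality and a union bound, with probability tending to one the same holds for all empirical Gram matrices, and every cube contains at most $CTh^d$ points.

On this event, $\hat s(x)=\sum_t\omega_t(x)V_t$. The weights reproduce polynomials of degree less than $\beta$, vanish unless $X_t$ is in the cube of $x$, and satisfy $|\omega_t(x)|\le C/(Th^d)$. Taylor's formula gives (a). Hoeffding's inequality for the coefficients in each cube gives (b). The integral in (c) equals $\sum_t(V_t-E[V_t\mid X_t])\int f\omega_t\,dP_X$. Its terms are conditionally independent and centered, and have norm at most $CK/T$. ∎

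**Lemma 2:** Under C.1–C.4, $\|s_0-s+s(x_1)\|_\infty=O_p(T^{-c_0})$ for $x_1\in Q_1$.

**Proof of Lemma 2:** Let $q(u)=\inf\{y:\bar F(y)\le u\}$. By C.4, $q(3u_0)\ge cT^{1/(8\alpha)}$ and $q(u_0/2)\le Cq(3u_0)$.

With probability tending to one, every cube contains at least $cT^{1/2}$ points, and $\max_t|\mu_t|\le T^{1/(16\alpha)}$ by C.2. By the Dvoretzky–Kiefer–Wolfowitz inequality, we may also assume that the empirical tail of the $|\varepsilon_t|$ in every cube is within $u_1=T^{-1/5}$ of $\bar F$. Their empirical $(1-u)$-quantile $q_Q(u)$ then lies between $q(u+u_1)$ and $q(u-u_1)$.

Hence, for $x\in Q$ and $u_0\le u\le2u_0$,
$$\log\hat q_Q(u)=s(x)+\log q_Q(u)+O\big(T^{-(\beta\wedge1)/(2d)}+T^{-1/(16\alpha)}\big).$$
By monotonicity, the averages of $\log q_Q$ and $\log q$ over $[u_0,2u_0]$ differ by at most
$$(u_1/u_0)\log\{q(u_0/2)/q(3u_0)\}=O(T^{-3/40}).$$
The average of $\log q$ cancels in $S_Q-S_{Q_1}$. ∎

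In the next two lemmas and in the proof of Theorem 1 we have $\beta\le d/4$. This is no loss of generality, because Hölder classes are nested up to the value of the Hölder constant. Put $\delta=T^{-\beta/(2\beta+d)}$ and $\delta_1=T^{-\beta/d}$. Then
$$\delta^2\le\delta_1\le\delta,\qquad\delta^3\le\delta_1^2,\qquad T^{-1/2}\le\delta_1^2=T^{-\gamma}. \tag{14}$$

**Lemma 3:** Under C.1–C.4 and for small $\lambda$, let $\tilde\kappa=E[s(X)-\tilde s(X)]$. Then $|\tilde\kappa|\le L+o_p(1)$ and $\|\tilde s-s+\tilde\kappa\|_\infty\lesssim\delta$. The pseudo-response calibrated at $\tilde s$ satisfies $\sup|V|\lesssim1$ and $\sup_x|E[V\mid X=x]-s(x)+\tilde\kappa|\lesssim\delta^2$.

**Proof of Lemma 3:** Let $\kappa_j=E[s(X)-s_j(X)]$ and $d_j=\|s_j-s+\kappa_j\|_\infty$. Suppose that $|s_j|\le2L+1$, and calibrate at $s_j$.

The operator $\hat\Gamma$ is an average of bounded Hilbert-valued variables, so $\|\hat\Gamma-\Gamma_{s_j}\|=O_p(T^{-1/2})=o_p(b^{-\alpha})$. By Proposition 1(a), with probability tending to one $\hat\Gamma\hat\Gamma^*$ is invertible and $\|\tilde\chi\|\le Cb^\alpha$. Consequently $|\Gamma_{s_j}\tilde\chi-\iota|\lesssim T^{-1/2}$. Since $b^{-J}\le1/T$, Proposition 1(b) gives
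$$\sup_x|E[V\mid X=x]-s(x)+\kappa_j|\lesssim d_j^2+T^{-1/2}. \tag{15}$$

Lemma 1 now gives $\|s_{j+1}-s+\kappa_j\|_\infty\lesssim d_j^2+\delta$. The same bound follows for $|\kappa_{j+1}-\kappa_j|$ and for $d_{j+1}$. Starting from Lemma 2, induction yields $d_j\lesssim T^{-2^jc_0}+\delta$ for $j\le N$.

The integer $N$ does not depend on $\lambda$, so all these bounds tend to zero when $\lambda$ is small. In particular, $\kappa_j=s(x_1)+o_p(1)$, and $|s_j|\le2L+1$ holds at every step with probability tending to one. Taking $j=N$, and using (15) once more, completes the proof. ∎

**Lemma 4:** Under C.1–C.4 and for small $\lambda$, let $s^\dagger_i$ be the conditional mean of $\hat s_i$, as in Lemma 1, and put $\bar s=(s^\dagger_1+s^\dagger_2)/2$. Then $\|\bar s-s+\tilde\kappa\|_\infty\lesssim\delta_1$. For every nonrandom regular function $k$,
$$\|\hat Ek-E\,k(X,Y,\bar s(X))\|\lesssim\delta_1^2 .$$

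**Proof of Lemma 4:** Lemma 1(a), Lemma 3 and (14) give $\|s_i^\dagger-s+\tilde\kappa\|_\infty\lesssim\delta_1$. This proves the first claim. With $R_i^\dagger=s_i^\dagger-\tilde s$, we also have
$$\|R_i^\dagger\|_\infty\lesssim\delta,\qquad\|R_1^\dagger-R_2^\dagger\|_\infty\lesssim\delta_1,\qquad\|R_i\|_\infty\lesssim1 .$$

Replacing the last-fold average of (3) by its expectation costs $\lesssim T^{-1/2}$. Replacing $R_i$ by $R_i^\dagger$ in that expectation also costs $\lesssim T^{-1/2}$. This follows from Lemma 1(c) and the identity
$$R_1R_2-R_1^\dagger R_2^\dagger=(R_1-R_1^\dagger)R_2+R_1^\dagger(R_2-R_2^\dagger),$$
because the two fits use independent folds.

Put $R=\bar s-\tilde s$. Then $R_1^\dagger R_2^\dagger=R^2-(R_1^\dagger-R_2^\dagger)^2/4$. Up to an error $\lesssim\delta_1^2$, what remains is therefore $E[k+R\,\partial_vk+\frac12R^2\partial_v^2k]$ evaluated at $v=\tilde s(X)$. By Taylor's formula, this is within $C\|R\|_\infty^3\lesssim\delta^3$ of $E\,k(X,Y,\bar s(X))$. Now apply (14). ∎

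**Proof of Theorem 1:** Let $\bar s$ be as in Lemma 4, and put $\kappa=E[s(X)-\bar s(X)]$ and $r=s-\bar s-\kappa$. Then $\|r\|_\infty\lesssim\delta_1$. With probability tending to one, both $\bar s$ and $s-\kappa$ are bounded by $2L+1$.

Lemma 4 with $k=\Gamma(e^{-v}y/b)$ gives $\|\hat\Gamma-\Gamma_{\bar s}\|\lesssim\delta_1^2$, which is $o_p(b^{-\alpha})$ for small $\lambda$. By Proposition 1(a), $\|\hat\chi\|\lesssim1$ and $|\Gamma_{\bar s}\hat\chi-\iota|\lesssim\delta_1^2$. Proposition 1(b) holds for all $\chi$ simultaneously, so
$$\sup_x\big|E[\hat\chi(e^{-\bar s(X)}Y/b)\mid X=x]-r(x)\big|\lesssim\delta_1^2. \tag{16}$$

Regard $\varphi$ as an element of the Sobolev space of order five on $[-2L-1,2L+1]$. The linear form $\varphi\mapsto w(x)\varphi(v)$ is regular. So is the bilinear form
$$(\varphi,\chi)\mapsto w(x)\varphi'(v)\chi(e^{-v}y/b)$$
in the Hilbert–Schmidt norm, since it is a tensor product of regular linear forms. Lemma 4 therefore applies uniformly over the unit balls of $\varphi$ and $\chi$, and we may substitute $\chi=\hat\chi$.

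Together with (16), this shows that $\hat I_w(\varphi)$ differs by $\lesssim\delta_1^2$, uniformly in $\varphi$, from
$$\int w\{\varphi(\bar s)+\varphi'(\bar s)\,r\}\,dP_X=\int w\,\varphi(s-\kappa)\,dP_X+O(\|r\|_\infty^2).$$
Choosing $\lambda$ with $K_0\lambda<\zeta$ proves the first claim.

For the second claim, use (2) with $\sigma$ replaced by $e^{-\kappa}\sigma$, which leaves the measure unchanged. The corresponding $\xi$ lies in the range over which $\hat\xi$ is chosen. On that range, the functions $e^v$, $D(\xi e^{-v})$ and $e^v\Lambda(\xi e^{-v})$ have uniformly bounded derivatives. The map $\xi\mapsto E\,D(\xi e^{\kappa-s(X)})$ has a derivative bounded away from zero. Hence $\hat\xi-\xi=o_p(T^{-\gamma+\zeta})$. The denominator in (2) is Lipschitz in $\xi$ and bounded away from zero, and the claim follows. ∎

**Proof of Theorem 2:** Let $r=s-E\,s(X)$ and $f(x)=E[V\mid X=x]$. Norms $\|\cdot\|_2$ are taken in $L_2(P_X)$, and are equivalent to those in $L_2(dx)$. As in Lemma 3, Proposition 1 gives $\sup|V|\lesssim1$ and
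$$\|f-r\|_2\lesssim T^{-1/2}+\|r\|_\infty\|r\|_2. \tag{17}$$

Put $\theta=E[V\mathbf p(X)]$. The covariance matrix of $V\mathbf p(X)$ has operator norm $\lesssim1$ and dimension $O(h^{-d})$. Since $h^{-d/2}/T\asymp\varrho_T^2$ and the two folds are independent,
$$\big|\hat\theta_1^\top\hat\theta_2-|\theta|^2\big|\lesssim|\theta|T^{-1/2}+\varrho_T^2. \tag{18}$$

Under homoskedasticity, $|\theta|\le C\|f\|_2\lesssim T^{-1/2}\le\varrho_T$. By Lemma 2 and (18), the probability of either rejection event tends to zero.

Under the alternative, if $\max s-\min s>2T^{-c_0/2}$, the first rejection event has probability tending to one by Lemma 2. Otherwise, (17) gives $\|f-r\|_2=o_p(\|r\|_2)$ for small $\lambda$. Let $r_h$ be the $L_2(dx)$ projection of $r$ on the span of $\mathbf p$. Then $\|r-r_h\|_2\le Ch^\beta=o(\|r\|_2)$, and
$$C|\theta|\,\|r\|_2\ge E[f(X)r_h(X)]=(1+o_p(1))\|r\|_2^2 .$$
Thus $|\theta|\ge cT^\zeta\varrho_T$ with probability tending to one. By (18), the second rejection event has probability tending to one. ∎

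**Proof of Corollary 1:** By the definition of absolute regularity, applied successively, the law of the retained observations is within $T$ times the mixing coefficient at lag $\lceil T^\lambda\rceil$ of the product law, in total variation. This distance tends to zero. The retained sample has size of order $T^{1-\lambda}$. Apply Theorems 1 and 2 to it, with $\zeta/2$ in place of $\zeta$ and $\lambda$ small. ∎

The lower bounds use two facts. First, suppose that two priors give laws of the sample whose total variation distance tends to zero, and that they concentrate $H$ on two sets at distance $\Delta_T$. Then no estimator has error $o_p(\Delta_T)$ uniformly. Second, $\Lambda'=D-\tau$ and $\Lambda''>0$, so (2) implies, for $|s|\le L$,
$$H\ge c\,E\big[(\xi-\sigma(X)D^{-1}(\tau))^2\big]\ge c'\,\mathrm{Var}(\sigma(X)). \tag{19}$$
Also, $H=0$ when $\sigma$ is constant.

**Proof of Theorem 3:** We adapt the moment matching and occupancy arguments of Wang et al. (2008) and Shen et al. (2020). Choose $a>2/(4\beta+d)$ with $2\beta a<\gamma'$. Put $h=T^{-a}$ and $\epsilon_T=h^\beta/\log T$. Then $T^2h^d\epsilon_T^4\to0$, and $Th^d$ is a negative power of $T$. Fix an integer $n\ge2$ with $T\epsilon_T^{2n}\to0$.

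Let $\psi$ be smooth and compactly supported, with $\sum_{j\in\mathbb Z^d}\psi(x-j)^2=1$. Let $B$ and the $B_j$ be i.i.d. bounded variables whose first $n$ moments are those of $N(0,1)$. Let $\varepsilon_*$ be an independent Student variable with $\alpha$ degrees of freedom and density $f$. We compare two hypotheses:

- the errors are distributed as $\varepsilon_*$, and $s(x)=\epsilon_T\sum_jB_j\psi(x/h-j)$;
- the errors are distributed as $e^{\epsilon_TB}\varepsilon_*$, and $s=0$.

Both satisfy C.3 and C.4 for large $T$ and $A$. Under the first, $\int s^2=\epsilon_T^2(1+o_p(1))$ and $\int s=o_p(\epsilon_T)$, because the field has dependence range $O(h)$. By (19), $H\ge c\epsilon_T^2$ with probability tending to one. Under the second, $H=0$.

Join two design points if they lie in the support of a common function $\psi(\cdot/h-j)$. Given the design, the responses in different connected components are independent under both hypotheses. The expected number of connected $k$-tuples is $O(T(Th^d)^{k-1})$. Thus all components have size below a fixed constant with probability tending to one, and $O_p(T^2h^d)$ of them are not singletons.

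For $|v|\le1$, each $v$-derivative of $e^{-v}f(e^{-v}y)$ is bounded by a multiple of $f(y)$. At every $x$, the variables $s(x)$ and $\epsilon_TB$ have the same first $n$ moments. For a singleton, the two response densities therefore differ by $O(\epsilon_T^n)f$, and both are at least $cf$. For any other component, both joint densities equal $(1+O(\epsilon_T^2))\prod f(y_t)$, because the linear terms have mean zero.

The squared Hellinger distance given the design is consequently $O_p(T\epsilon_T^{2n}+T^2h^d\epsilon_T^4)=o_p(1)$. Since $T^{-\gamma'}=o(\epsilon_T^2)$, the result follows. ∎

**Proof of Theorem 4:** *Upper bound in (a).* Given $X$, $\mu$ and the event $|Y|>M$, the excess $|Y|-M$ is exponential with mean $\sigma(X)$. The conditional probability of that event is bounded away from zero. The observations with $|Y_t|>M$ thus form a sample whose size is of order $T$ and whose design density is bounded above and below.

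In that sample, $\log(|Y|-M)$ plus Euler's constant has conditional mean $s(X)$. Truncating it at $\pm2\log T$ changes this mean by $O(1/T)$. Lemma 1 therefore applies with $K=2\log T$ and $\kappa=0$.

Use three folds. On the first, fit $\tilde s$ at a width of order $T^{-1/(2\beta+d)}$, so that $\|\tilde s-s\|_\infty\lesssim T^{-\beta/(2\beta+d)}$. On the second, fit $\hat s$ at a width of order $T^{(\lambda-1)/d}$. Estimate $E\varphi(s(X))$ by averaging $\varphi(\tilde s)+\varphi'(\tilde s)(\hat s-\tilde s)$ over all covariates of the third fold. By Lemma 1(a), Lemma 1(c) and Taylor's formula, the error is
$$\lesssim T^{-1/2}+T^{-\beta/d}+T^{-2\beta/(2\beta+d)},$$
uniformly over $\varphi$ in the Sobolev ball used for Theorem 1. For $\beta\ge d/2$ this is $\lesssim T^{-1/2}$. The passage to $H$ is as in Theorem 1.

*Lower bound in (a).* The construction is modeled on the missing-data lower bound of Robins et al. (2009), with the mean in the role of the propensity score.

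By (2) and the implicit function theorem,
$$H(s+r)=H(s)+\int\dot H_s\,r+O(\|r\|_\infty^2),$$
where $\dot H_s(x)$ is a continuous function of $s(x)$. By (19), $H$ is not constant on the segment from $0$ to a smooth nonconstant function. Hence there are a smooth $s_*$ satisfying C.3 with $L/2$, and a cube $Q_*$ on which $\dot H_{s_*}$ has constant sign and is bounded away from zero.

Fix $x$, and let $\sigma_*=e^{s_*(x)}$. Let $p_0$ be the density of $\mu+\sigma_*\varepsilon$ when $\mu$ is uniform on $[-M,M]$. For $|y|\ge M$, it equals $c_*e^{-|y|/\sigma_*}$ for some $c_*>0$. Take a smooth function $\omega$ that vanishes near zero and equals one for $|y|\ge M/2$. Take also a smooth probability density $\pi$ supported in $(-M,M)$. Define
$$k_r(y)=c_*\,\omega(y)\exp(-|y|e^{-r}/\sigma_*)-m_r\pi(y),\qquad p_{u,r}=p_0+(1+u)k_r-k_0,$$
where the constant $m_r$ makes $\int k_r=0$.

The function $G=p_{u,r}-\sigma_*^2e^{2r}p_{u,r}''$ vanishes outside $[-M,M]$, integrates to one, and equals $1/(2M)+O(|u|+|r|)$ inside. There is thus a $u_*>0$, not depending on $x$, such that $G$ is a probability density for $|u|,|r|\le u_*$. Taking Fourier transforms shows that $p_{u,r}$ is the density of $\mu+\sigma_*e^r\varepsilon$ when $\mu\sim G$. For small $u_*$ we also have $p_{u,0}\ge p_0/2$, and hence
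$$\int(p_{u,r}-p_{u,0})^2/p_{u,0}\le Cr^2. \tag{20}$$

Choose $a>2/(2\beta+d)$ with $\beta a<\gamma'$. Divide $Q_*$ into cells of side $h\asymp T^{-a}$, and put $\epsilon_T=h^\beta/\log T$. Let $\psi_j\ge0$ be a fixed nonzero smooth bump, rescaled to cell $j$. In that cell, let $Y$ have conditional density $p_{u,r}$ with $u=u_*B_j'$ and $r=\epsilon_TB_j\psi_j(x)$. Outside $Q_*$, take $u=r=0$. The pairs of signs $(B_j,B'_j)$ are independent across cells, with one of two laws:

- $B_j=B_j'$ is a fair sign;
- $B_j'$ is a fair sign, and $B_j$ is independent of it with $P(B_j=\pm1)=(1\pm u_*)/2$.

Under both priors, a single observation in cell $j$ has density
$$p_0-k_0+\tfrac12\sum_\pm(1\pm u_*)\,k_{\pm\epsilon_T\psi_j(x)}.$$
For a cell with $k\ge2$ observations, (20) and convexity show that both mixtures are within squared Hellinger distance $Ck\epsilon_T^2$ of the same mixture, namely the one with $r=0$. The expected number of observations that share a cell is $O(T^2h^d)$. The total squared Hellinger distance is therefore $O(T^2h^d\epsilon_T^2)\to0$.

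On the other hand, $H-H(s_*)=o_p(\epsilon_T)$ under the first prior. Under the second, $EB_j=u_*$, so $|H-H(s_*)|\ge c\epsilon_T$ with probability tending to one. Since $T^{-\gamma'}=o(\epsilon_T)$, the bound follows.

*Part (b).* Let $\psi$ be smooth and nonconstant with values in $[0,1]$, and put $\epsilon_T=M^2/(4\log T)$. In the first model, $\mu=0$ and $\sigma^2=1+\epsilon_T\psi$. In the second, $\sigma=1$, and $\mu$ given $X$ is $N(0,\epsilon_T\psi(X))$ conditioned on $[-M,M]$. The total variation distance between the two samples is at most $2T\exp(-M^2/(2\epsilon_T))=2/T$. By (19), the two values of $H$ differ by at least $c\epsilon_T^2$.

*Reduction to $\mu=m(X)$.* Let $G_x$ be the conditional distribution function of $\mu$ in any of these constructions. Partition $[0,1]^d$ into at least $T^3$ equal cubes, attach an independent uniform variable $W_Q$ to each, and put $m(x)=G_x^{-1}(W_Q)$ for $x\in Q$. This defines a prior on measurable functions bounded by $M$. Given the design, the law of the responses is unchanged unless two design points share a cube. That event has probability at most $1/T$. ∎
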